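# Constant-Factor Server Provisioning and Selection for Arbitrary Queueing Models with Metric Delays and Round-Trip Stretch 3

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the Virtual Server Provisioning and Selection (VSPS) problem of Xu *et al.* Servers are bought in distributed Data Centers (DCs), and divisible demand is dispatched so that round-trip time plus queueing delay is at most a threshold $T$. We assume that round-trip times obey the triangle inequality, and that the capacity of a DC can be queried and does not drop when servers are added. We give a deterministic polynomial-time algorithm whose cost is at most 80 times the optimum for threshold $T$. Its round-trip times are at most $3T$ and its queueing delays are at most $T$, so its response times are at most $4T$. Unless P = NP, round-trip times below $3T$ force a logarithmic cost ratio, and response times below $2T$ cannot be guaranteed at any cost. The core result concerns metric covering by balls of a common radius, with arbitrary costs, divisible demands and hard capacities. We obtain cost at most 20 times the optimum with the radius tripled and no capacity exceeded. The ratio is 21 if a prescribed amount of demand may be dropped.**

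***Index Terms*—Distributed Data Centers, Server Provisioning, Hard Capacities, Bicriteria Approximation, Primal-Dual Algorithms.**

## I. Introduction

Xu *et al.* [1] asked how many Virtual Servers (VSs) to run in each of $M$ DCs, and how to dispatch the requests of $N$ clients, so as to meet a response time threshold at minimum cost. Their goal was a *model-independent* algorithm, one that treats the queueing behavior of a DC as a black box. Their guarantee, however, requires capacity to be linear in the number of VSs. The ratio is $2(1+(K-1)\Delta)\ln N$, where $\Delta$ is the spread of the demands and $K\le N$ bounds the number of clients within the reach of a DC in an optimal solution. They also gave a logarithmic lower bound, using round-trip times (RTTs) that need not come from a metric.

This leaves open what can be guaranteed for an arbitrary queueing model when the DCs are placed in a metric space. Such a model may saturate, for example because of a database tier. Each DC then has a hard capacity, which cannot be exceeded even slightly without unbounded delay. We show that a constant cost ratio is nevertheless attainable if the RTT may be stretched by a factor of 3. Our contributions are the following:

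- **Covering.** For metric covering with a common radius, arbitrary costs, divisible demands and hard capacities, we compute a solution of cost at most $20\cdot\mathrm{OPT}$ with three times the radius and no overload (Theorem 1). The ratio is 21 with outliers. This gives a bicriteria approximation for the budgeted capacitated supplier and center problems (Corollary 1).
- **Provisioning.** For metric RTTs and any queueing model whose capacity is nondecreasing in the number of VSs and can be queried, we obtain cost at most $80\cdot\mathrm{OPT}$, RTT at most $3T$ and queueing delay at most $T$ (Theorem 2). The algorithm queries DC $j$ at only $1+\lceil\log_2 M_j\rceil$ sizes, where $M_j$ is its limit on VSs.
- **Limits.** Two short reductions show that, unless P = NP, the threshold must be relaxed, and the factor 3 on the RTT is the smallest that allows a constant cost ratio (Theorem 3). For the total response time, the smallest such factor lies between 3 and 4. We do not determine it.

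We know of no earlier polynomial-time algorithm that is constant-factor in both cost and radius when costs and hard capacities are both arbitrary.

## II. Related Work

Rao *et al.* [2] studied provisioning and dispatching under the M/M/c model, and Xu *et al.* [1] introduced the model-independent problem. Without stretch, covering with hard capacities is a submodular cover problem. For integer data, Wolsey's greedy algorithm has a ratio logarithmic in the total demand [3], [4].

For the uncapacitated supplier problem, Hochbaum and Shmoys [5] obtained the optimal radius factor 3. With nonuniform hard capacities and *equal* costs, Cygan *et al.* [6] gave the first constant factor. An *et al.* [7] improved it to 9 for centers and 11 for suppliers, and also treated costs when the capacities are *uniform*. Cygan and Kociumaka [8] obtained 25 with outliers and equal costs. These algorithms respect the budget exactly.

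The closest work is on metric capacitated covering. Bandyapadhyay *et al.* [9] approximated the *number* of balls within a constant factor after expanding the radii by 6.47 for uniform capacities, or by 9 for capacities monotone in the radius. Bandyapadhyay [10] reduced these factors to 4.24 and 5. For weighted balls of different radii, [9] proves logarithmic hardness at every constant expansion. Constant factors for arbitrary costs and capacities are known when the *sum* of distances is minimized [11], [12], but that objective does not bound the largest distance.

Our algorithm uses several known ideas. Raising a price on a residual covering requirement comes from the primal-dual algorithms of Fujito [13] and of Carnes and Shmoys [14]. Keeping the offers of clients that are no longer active comes from Jain and Vazirani [15]. Guessing the most expensive facility to handle outliers comes from Charikar *et al.* [16].

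Our work differs from the above in three respects. 1) Unlike [1], [2], it needs no linearity or closed-form delay, although it relaxes the threshold. 2) Unlike [6]–[10], it allows arbitrary costs together with arbitrary capacities, and it reaches radius factor 3. In exchange it exceeds the budget, unlike [6]–[8], and needs a common radius, unlike [9], [10]. 3) It rounds no linear program. Its new ingredients are a rule that values later purchases at half capacity, and the concavity argument in Lemma 4.

## III. Problem Formulation

Let $V$ be the set of $N$ clients, with demands $d_i>0$. DC $j$ may run up to $M_j\ge1$ VSs at cost $c_j\ge0$ each, and its RTT to client $i$ is $t_{ij}$. A total demand of $\Lambda\ge0$ may be left unserved; in [1], $\Lambda=0$. All numbers are rational and written in binary. For a vector $x$ and a set $S$, we write $x(S)=\sum_{i\in S}x_i$.

A *solution* consists of integers $0\le m_j\le M_j$ and rates $\lambda_{ij}\ge0$ with
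$$\sum_j\lambda_{ij}\le d_i\ \ (i\in V),\qquad \sum_{i,j}\lambda_{ij}\ge d(V)-\Lambda .$$
Its cost is $\sum_jc_jm_j$. A pair $(i,j)$ is *used* if $\lambda_{ij}>0$. Its response time is $t_{ij}$ plus the queueing delay of DC $j$, a nonnegative function of $m_j$ and the load $\sum_i\lambda_{ij}$.

*Definition 1 (VSPS):* Given a threshold $T$, find a minimum-cost solution in which every used pair has response time at most $T$.

We call a solution a *$(\tau,q)$-solution* if every used pair has RTT at most $\tau$ and queueing delay at most $q$. Every feasible VSPS solution is a $(T,T)$-solution. We make two assumptions.

- **(A1)** $t_{ij}\le t_{ij'}+t_{i'j'}+t_{i'j}$ for all clients $i,i'$ and DCs $j,j'$.
- **(A2)** For the delay budget $q$ in use, there are capacities $0=C_j(0)\le C_j(1)\le\cdots\le C_j(M_j)$ such that $m$ VSs handle a load $\lambda\in(0,d(V)]$ with queueing delay at most $q$ exactly when $\lambda\le C_j(m)$. Each $C_j(m)$ can be obtained in polynomial time.

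Assumption (A1) holds for every metric, and for a metric plus a nonnegative constant, which is the RTT model in the simulations of [1].

We reduce VSPS to a problem on a bipartite graph $G$ with sides $V$ and $F$. Each *facility* $f\in F$ has a capacity $u_f\ge0$ and a cost $w_f\ge0$. Let $\Gamma(\cdot)$ denote the neighborhood of a set, and let $\Gamma^3(X)=\Gamma(\Gamma(\Gamma(X)))\supseteq\Gamma(X)$ for $X\subseteq V$. The graph $G^3$ joins client $i$ to every facility in $\Gamma^3(\{i\})$.

*Definition 2 (Cover):* A set $R\subseteq F$ is a *cover* if it can serve a total demand of at least $d(V)-\Lambda$ along the edges of $G$, with client $i$ receiving at most $d_i$ and facility $f$ supplying at most $u_f$. It is a *3-cover* if it can do so along the edges of $G^3$.

## IV. Optimization Framework

The framework cuts each DC into geometrically growing slices, solves a covering problem on the slices, and dispatches the demand by a maximum flow.

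---
**Algorithm 1** Provision$(\tau,q)$

**Step 1** For each DC $j$ and $\ell=0,\dots,\lceil\log_2M_j\rceil$, let $m_{j\ell}:=\min\{2^\ell,M_j\}$, with $m_{j,-1}:=0$. Create a facility $(j,\ell)$ of capacity $C_j(m_{j\ell})-C_j(m_{j,\ell-1})$ and cost $c_jm_{j\ell}$. Join it to every client $i$ with $t_{ij}\le\tau$.

**Step 2** Compute a 3-cover $R$ by Theorem 1.

**Step 3** Set $m_j:=\max\{m_{j\ell}:(j,\ell)\in R\}$, or $0$ if there is no such slice. Obtain $\langle\lambda_{ij}\rangle$ from a maximum flow from $R$ in $G^3$.

---

The difficulty lies in Step 2. Cheap facilities that are fully loaded can pass spare capacity along arbitrarily long chains of reassignments. The value of a purchase therefore cannot be read off from its neighborhood, and we measure it by maximum flows.

### A. Flow Functions

For $W\subseteq V$ and a capacity vector $\kappa\in\mathbb R_{\ge0}^F$, let $\phi_W(\kappa)$ be the largest amount of the demand of $W$ that can be served in $G$ under capacities $\kappa$. Put $e_\kappa(X)=d(X)-\kappa(\Gamma(X))$. By the max-flow min-cut theorem, the unserved demand is
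$$h_W(\kappa):=d(W)-\phi_W(\kappa)=\max_{X\subseteq W}e_\kappa(X).\tag{1}$$
The *gain* from additional capacity $a\ge0$ is
$$g_W(a\mid\kappa)=\phi_W(\kappa+a)-\phi_W(\kappa).$$
Let $u^R$ be the vector equal to $u$ on $R$ and to zero elsewhere, and let $u^f=u^{\{f\}}$. The *violation* of a client set $X$ is
$$v_R(X)=d(X)-u^R(\Gamma^3(X)).$$
By (1), applied to $G$ and to $G^3$, $R$ is a cover exactly when $h_V(u^R)\le\Lambda$, and a 3-cover exactly when $v_R(X)\le\Lambda$ for all $X\subseteq V$.

The following facts are standard. We include the proof because we need them for fractional capacities.

*Lemma 1:* Let $0\le\kappa'\le\kappa$ and $a,a'\ge0$. In any bipartite graph, all $X,Y\subseteq V$ satisfy
$$e_\kappa(X)+e_{\kappa'+a}(Y)\le e_{\kappa+a}(X\cap Y)+e_{\kappa'}(X\cup Y).\tag{2}$$
Moreover:

- **(F1)** $\phi_W(\kappa)$ is concave and nondecreasing in $\kappa$, and is at most $\kappa(\Gamma(W))$. Both $\phi_W$ and $h_W$ are nondecreasing in $W$.
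- **(F2)** $g_W(a\mid\kappa)\le g_{W'}(a\mid\kappa')$ whenever $W\subseteq W'$.
- **(F3)** $g_W(a+a'\mid\kappa)\le g_W(a\mid\kappa)+g_W(a'\mid\kappa)$. In particular, $g_W(a\mid\kappa)\le2g_W(a/2\mid\kappa)$.

*Proof:* The demand terms in (2) cancel, so it suffices to compare the capacity that each facility $f$ subtracts from the two sides. If $f$ is adjacent to both $X$ and $Y$, it subtracts $\kappa_f+\kappa'_f+a_f$ on the left and at most that on the right. If it is adjacent to exactly one of them, it subtracts $\kappa_f$ or $\kappa'_f+a_f$ on the left and only $\kappa'_f$ on the right. Otherwise it subtracts nothing. This proves (2).

(F1) follows from the definition and (1). For (F2), let $X$ attain $h_W(\kappa)$ and let $Y$ attain $h_{W'}(\kappa'+a)$. Then (2) gives
$$h_W(\kappa)+h_{W'}(\kappa'+a)\le h_W(\kappa+a)+h_{W'}(\kappa'),$$
which is (F2). Finally, $g_W(a+a'\mid\kappa)=g_W(a\mid\kappa)+g_W(a'\mid\kappa+a)$, so (F2) implies (F3). ■

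### B. Approximation Algorithm

The algorithm buys one facility per round. In round $s$, the set bought so far is $R_s$, and $U_s$ is a client set of maximum violation. For $r\le s$ and $f\notin R_s$, the *offer* of round $r$ to $f$ is
$$b_{r,s}(f)=2\,g_{U_r}\!\left(\tfrac12u^f\ \middle|\ \tfrac12(u^{R_r}+u^{R_s})\right).\tag{3}$$

---
**Algorithm 2** Half-Capacity Cover

**Step 1** $R_1:=\emptyset$; $U_0:=V$; $s:=1$.

**Step 2** Let $U_s$ maximize $v_{R_s}(X)$ over $X\subseteq U_{s-1}$. If $v_{R_s}(U_s)\le\Lambda$, **return** $R_s$.

**Step 3** Among the facilities $f\notin R_s$ with $b_{s,s}(f)>0$, let $f_s$ minimize
$$\frac{w_f-\sum_{r<s}y_r\,b_{r,s}(f)}{b_{s,s}(f)},$$
and let $y_s$ be the minimum value.

**Step 4** $R_{s+1}:=R_s\cup\{f_s\}$; $s:=s+1$; **go to** Step 2.

---

Each round $r$ opens an account that pays a price $y_r$ per unit of additional flow to $U_r$. In this account, facilities bought before round $r$ count at full capacity. Facilities bought from round $r$ onward count at half capacity and are paid at twice the rate. The price of the newest account rises until the offers to some facility reach its cost. Old accounts stay open, but their offers shrink as other purchases take the flow.

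*Theorem 1:* If a cover exists, then a 3-cover of cost at most $20\cdot\mathrm{OPT}$ for $\Lambda=0$, and at most $21\cdot\mathrm{OPT}$ for $\Lambda>0$, can be computed in deterministic polynomial time. Here OPT is the minimum cost of a cover.

We prove the theorem through four lemmas. Fix a cover $O$. For each round $s$ that passes the test in Step 2, define
$$D_s=h_{U_s}(u^{R_s})-\Lambda .$$
Since $\Gamma(U_s)\subseteq\Gamma^3(U_s)$, we have $D_s\ge v_{R_s}(U_s)-\Lambda>0$. Since $h_{U_s}(u^{R_s\cup O})\le h_V(u^O)\le\Lambda$, we also have
$$g_{U_s}(u^{O\setminus R_s}\mid u^{R_s})\ge D_s.\tag{4}$$

*Lemma 2:* Algorithm 2 returns a 3-cover after $n\le|F|$ purchases. For every $s\le n$, we have $y_s\ge0$ and
$$\sum_{r\le s}y_r\,b_{r,s}(f)\le w_f\qquad(f\notin R_s),\tag{5}$$
with equality for $f=f_s$.

*Proof:* By (4) and (F3), some $f\in O\setminus R_s$ has $b_{s,s}(f)>0$, so Step 3 is well defined. By (F2), $b_{r,s}(f)\le b_{r,s-1}(f)$ for $r<s$. Hence (5) for round $s-1$ shows that $w_f-\sum_{r<s}y_rb_{r,s}(f)\ge0$ for all $f\notin R_s$. The choice of $y_s$ then gives $y_s\ge0$ and (5) for round $s$, with equality for $f_s$.

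It remains to show that $U_s$ maximizes $v_{R_s}$ over all subsets of $V$. This is clear for $s=1$. For $s>1$ and any $Y\subseteq V$, apply (2) in $G^3$ with $\kappa=\kappa'=u^{R_{s-1}}$, $a=u^{f_{s-1}}$ and $X=U_{s-1}$:
$$v_{R_{s-1}}(U_{s-1})+v_{R_s}(Y)\le v_{R_s}(U_{s-1}\cap Y)+v_{R_{s-1}}(U_{s-1}\cup Y).$$
By induction $U_{s-1}$ maximizes $v_{R_{s-1}}$, so $v_{R_s}(Y)\le v_{R_s}(U_{s-1}\cap Y)\le v_{R_s}(U_s)$. The returned set is therefore a 3-cover. ■

*Lemma 3:* If $\Lambda=0$, then $w(R_{n+1})\le2\sum_{r\le n}y_rD_r$. For any $\Lambda$, if $n\ge1$, the same bound holds for $w(R_n)$.

*Proof:* Let $k=n$ in the first case and $k=n-1$ in the second. For $r\le k$, the offers of round $r$ to the purchased facilities telescope:
$$\begin{aligned}\sum_{s=r}^kb_{r,s}(f_s)&=2\left[\phi_{U_r}\!\left(\tfrac12(u^{R_r}+u^{R_{k+1}})\right)-\phi_{U_r}(u^{R_r})\right]\\&\le2\left[h_{U_r}(u^{R_r})-h_{U_r}(u^{R_{k+1}})\right].\end{aligned}$$
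In both cases $h_{U_r}(u^{R_{k+1}})\ge\Lambda$. This is trivial if $\Lambda=0$. In the second case, $U_n\subseteq U_r$ gives $h_{U_r}(u^{R_n})\ge h_{U_n}(u^{R_n})>\Lambda$. The sum is thus at most $2D_r$. Adding the equalities in (5) for $s\le k$ proves the lemma. ■

The next lemma is the main step. Consider facilities adjacent to a set that is still violated. In any old account, they retain the gain they had when it was opened, up to twice the *current* deficit. The loss does not depend on how large the old deficit was or on how much has been bought since.

*Lemma 4:* Let $r\le s\le n$ and $J\subseteq\Gamma(U_s)\setminus R_s$, and write $b_{r,s}(J)=\sum_{f\in J}b_{r,s}(f)$. Then
$$b_{r,s}(J)\ge g_{U_s}(u^J\mid u^{R_s}),\tag{6}$$
$$b_{r,s}(J)\ge g_{U_r}(u^J\mid u^{R_r})-2D_s.\tag{7}$$

*Proof:* Let $\mu=\frac12(u^{R_r}+u^{R_s})$. By (F3),
$$b_{r,s}(J)\ge2g_{U_r}(\tfrac12u^J\mid\mu).\tag{8}$$
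Since $U_s\subseteq U_r$ and $\mu\le u^{R_s}$, (F2) and (F3) give (6).

For (7), put
$$H=\Gamma(U_s),\qquad Z=\Gamma^3(U_s),\qquad W=U_s\cup\big(U_r\cap\Gamma(H)\big).$$
Then $U_s\subseteq W\subseteq U_r$ and $\Gamma(W)\subseteq Z$. Let $p=u^{R_r}(Z)$ and $p'=u^{R_s}(Z)$. By (F1),
$$2\phi_W(\mu)\le2\mu(Z)=p+p'.\tag{9}$$

Fix a maximum flow in $G$ from $R_s$ to $U_s$. It uses only facilities in $H\subseteq Z$, so the capacity of $R_s\cap Z$ that it leaves idle is
$$z=p'-\phi_{U_s}(u^{R_s}).$$
The algorithm did not stop in round $s$, so $p'<d(U_s)-\Lambda$. Hence $z<D_s$. Since $U_s\subseteq W$,
$$\phi_W(u^{R_s})\ge p'-z.\tag{10}$$

Let $\beta_f$ be the load of $f$ in this flow if $f\in R_r$, and let $\beta_f=0$ otherwise. Then $\beta\le u^{R_r}$, and $\beta$ is supported on $H$. The idle capacity of $R_r\cap Z$ is at most $z$, so $\beta(F)\ge p-z$. The flow itself shows that $\phi_{U_r}(\beta)=\beta(F)$. Write $A=g_{U_r}(u^J\mid u^{R_r})$. By (F2),
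$$A\le g_{U_r}(u^J\mid\beta)=\phi_{U_r}(\beta+u^J)-\beta(F).$$
The vector $\beta+u^J$ is supported on $H$, and every client of $U_r$ adjacent to $H$ lies in $W$. Therefore
$$\phi_W(u^{R_r}+u^J)\ge\phi_W(\beta+u^J)=\phi_{U_r}(\beta+u^J)\ge A+p-z.\tag{11}$$

Finally, $\mu+\frac12u^J$ is the midpoint of $u^{R_r}+u^J$ and $u^{R_s}$. Using (8), (F2), concavity, and then (9)–(11), we obtain
$$\begin{aligned}b_{r,s}(J)&\ge2\phi_W(\mu+\tfrac12u^J)-2\phi_W(\mu)\\&\ge\phi_W(u^{R_r}+u^J)+\phi_W(u^{R_s})-2\phi_W(\mu)\\&\ge(A+p-z)+(p'-z)-(p+p')\\&=A-2z\ \ge\ A-2D_s.\end{aligned}$$
This proves (7). ■

*Lemma 5:* $\sum_{s\le n}y_sD_s\le10\,w(O)$.

*Proof:* We distribute each deficit $D_s$ among the facilities of $O$. Fix an order on $O$, and let $O_{<f}$ be the set of facilities preceding $f$. Define the *share*
$$\sigma_s(f)=g_{U_s}\big(u^f\mid u^{R_s\cup O_{<f}}\big)\qquad(f\in O\setminus R_s),$$
and let $\sigma_s(f)=0$ for $f\in O\cap R_s$. Shares are nonnegative and vanish outside $\Gamma(U_s)$. They telescope, so (4) gives $\sigma_s(O)\ge D_s$. For $J\subseteq O\setminus R_s$, (F2) allows us to replace $O_{<f}$ by $J\cap O_{<f}$ in an upper bound. Telescoping over $J$ then gives
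$$\sigma_s(J)\le g_{U_s}(u^J\mid u^{R_s}).\tag{12}$$

Let $J_s$ be the set of facilities $f\in O$ with
$$\sigma_s(f)>0\quad\text{and}\quad\sum_{r\le s}y_r\sigma_r(f)>5w_f .$$
We claim that $\sigma_s(J_s)\le D_s/2$. Suppose that $J=J_s$ is nonempty, so that $Y:=\sum_{r\le s}y_r>0$. We have $J\subseteq\Gamma(U_s)\setminus R_s$, and hence $J\subseteq O\setminus R_r$ for all $r\le s$. Summing (5) over $J$ and applying (7) and (12) gives
$$w(J)\ge\sum_{r\le s}y_r\big(\sigma_r(J)-2D_s\big)\ge5w(J)-2YD_s .$$
Thus $w(J)\le YD_s/2$. Applying (6) in place of (7) gives $w(J)\ge Y\sigma_s(J)$. Together these prove the claim.

It follows that $\sigma_s(O\setminus J_s)\ge D_s/2$ for every $s$, and so
$$\frac12\sum_{s\le n}y_sD_s\le\sum_{f\in O}\ \sum_{s:\,f\notin J_s}y_s\sigma_s(f).$$
Fix $f\in O$, and let $s^*$ be the last round with $f\notin J_{s^*}$ and $\sigma_{s^*}(f)>0$. If there is no such round, the inner sum is zero. Otherwise the inner sum is at most $\sum_{r\le s^*}y_r\sigma_r(f)$, which is at most $5w_f$ because $f\notin J_{s^*}$. ■

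*Proof of Theorem 1:* Let $O$ be an optimal cover. If $O=\emptyset$, the algorithm stops at once. For $\Lambda=0$, Lemmas 2, 3 and 5 give a 3-cover of cost at most $20\,w(O)$.

For $\Lambda>0$, run Algorithm 2 once for each distinct facility cost $\bar w$, after deleting all facilities that cost more than $\bar w$. Skip the run if the remaining facilities do not form a cover, and return the cheapest output. Every output is also a 3-cover of the original graph. When $\bar w=\max_{f\in O}w_f$, the cover $O$ survives, and the output costs at most
$$w(R_n)+w_{f_n}\le20\,w(O)+\bar w\le21\,w(O).$$

We now bound the running time. Step 2 is one minimum cut computation, and each offer takes two maximum flow computations. A run therefore uses $O(|F|^3)$ such computations. The offers are differences of cut values and have polynomial bit length. The prices $y_1,\dots,y_s$ solve the nonsingular triangular system given by the equalities in (5). By Cramer's rule, they also have polynomial bit length. ■

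*Corollary 1:* Let clients and facilities lie in a metric space, with arbitrary divisible demands, costs and hard capacities. Suppose that facilities of total cost at most $B$ can serve all but $\Lambda$ of the demand within distance $\tau^*$. In polynomial time, and without knowing $\tau^*$, we can serve that amount within distance $3\tau^*$ and with no overload. The cost is at most $20B$ if $\Lambda=0$, and at most $21B$ otherwise. For unit demands and integer capacities, each served client can be assigned to a single facility.

*Proof:* Try the client–facility distances $\tau$ in increasing order, joining the pairs at distance at most $\tau$. Return the first 3-cover from Theorem 1 that meets the cost bound. This happens for some $\tau\le\tau^*$, and the edges of $G^3$ have length at most $3\tau$. The last statement follows from the integrality of maximum flows. ■

Some excess over the budget is unavoidable in Corollary 1 unless P = NP. With a single client, deciding whether budget $B$ suffices at any radius is the knapsack problem.

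## V. Provisioning Guarantee and Its Limits

*Theorem 2:* Assume (A1) and (A2). If a $(\tau,q)$-solution of cost $B$ exists, Algorithm 1 computes a $(3\tau,q)$-solution in deterministic polynomial time. Its cost is at most $80B$ if $\Lambda=0$, and at most $84B$ otherwise. In particular, for a feasible VSPS instance, $\tau=q=T$ gives response times at most $4T$ at a cost of at most 80 (respectively, 84) times the optimum for threshold $T$.

*Proof:* Take a $(\tau,q)$-solution of cost $B$ with server counts $m_j^*$. For each DC with $m_j^*\ge1$, let $\ell$ be the least index with $m_{j\ell}\ge m_j^*$, and select the slices $(j,0),\dots,(j,\ell)$. Their total capacity is $C_j(m_{j\ell})\ge C_j(m_j^*)$, which is at least the load of the DC. Since $m_j^*>2^{\ell-1}$, their total cost is at most $c_j2^{\ell+1}\le4c_jm_j^*$. The selected slices thus form a cover of cost at most $4B$. By Theorem 1, $w(R)\le80B$ if $\Lambda=0$, and $w(R)\le84B$ otherwise.

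In Step 3, $c_jm_j$ is the cost of one slice of $j$ in $R$, or is zero. Hence the solution costs at most $w(R)$. The slices of $j$ in $R$ have total capacity at most $C_j(m_j)$, so the queueing delay is at most $q$ by (A2). Each used pair $(i,j)$ arises from a walk of length three in $G$. This gives a DC $j'$ and a client $i'$ with $t_{ij'},t_{i'j'},t_{i'j}\le\tau$, and so $t_{ij}\le3\tau$ by (A1). ■

Assumption (A1) is used only in the last line. If measured RTTs satisfy it up to a factor $\rho$, the cost bound is unchanged and the RTT bound becomes $3\rho\tau$.

We next show that the threshold cannot be kept. Part (ii) below is the standard reduction for the supplier problem (see [5], [9]), which we include for completeness.

*Theorem 3:* Unless P = NP, the following hold for VSPS with $\Lambda=0$, even under (A1) and (A2).

(i) No polynomial-time algorithm finds, for every feasible instance, a solution with all response times below $2T$, whatever its cost. This holds already for $N=2$.

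(ii) For every fixed $\varepsilon>0$, no polynomial-time algorithm finds, for every feasible instance, a solution with all used RTTs below $3T$ and cost at most $(1-\varepsilon)\ln N$ times the optimum. This holds even if all queueing delays are zero.

*Proof:* (i) We reduce from Partition [17]. Let $a_1,\dots,a_M$ be positive integers with sum $2P$. Place all DCs and client 1 at one point, and place client 2 at distance $T$ from it. Set $d_1=2P$, $d_2=P$ and $M_j=c_j=1$. With one VS, DC $j$ has queueing delay $0$ for loads up to $a_j$, delay $T$ for loads in $(a_j,2a_j]$, and infinite delay beyond.

Suppose that $a(I)=P$ for some set $I$. Then the DCs in $I$ serve client 2 with no queueing delay, and the others serve client 1 with queueing delay $T$. The instance is therefore feasible.

Conversely, take a solution with all response times below $2T$, and let $I$ be the set of DCs used by client 2. Each $j\in I$ has queueing delay below $T$ and so carries at most $a_j$. Hence $a(I)\ge P$. The total load is $3P$ and is at most $a(I)+2(2P-a(I))$, so $a(I)\le P$. Thus $I$ solves the Partition instance.

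(ii) Given a set cover instance, create a unit-demand client for each element and a DC with $M_j=c_j=1$ for each set. One VS serves any load with no queueing delay. Let $t_{ij}=T$ if element $i$ belongs to set $j$, and $t_{ij}=3T$ otherwise. Then (A1) holds. Set covers correspond to the solutions with all used RTTs below $3T$, and all of these are feasible. Dinur and Steurer [18] proved that approximating set cover on $N$ elements within $(1-\varepsilon)\ln N$ is NP-hard for every fixed $\varepsilon>0$. ■

The constant 2 in part (i) is exact. On a feasible instance, running every DC at full size and computing one maximum flow yields a $(T,T)$-solution, whose response times are at most $2T$.

## VI. Conclusions

Under metric RTTs and nondecreasing capacities that can be queried, model-independent provisioning admits a constant cost ratio. The price is a factor 3 in the RTT, which is optimal unless P = NP, with no increase in the queueing delay budget. The underlying covering theorem handles arbitrary costs, demands and hard capacities on any bipartite graph.

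Two questions remain open. The first is whether a constant cost ratio is possible with total response time $3T$ in place of $4T$. The second is whether the cost ratio can be reduced to $1+\varepsilon$ with a stretch that depends only on $\varepsilon$.

## References

[1] J. Xu, J. Tang, B. Mumey, W. Zhang, K. Kwiat and C. Kamhoua, Cost-efficient virtual server provisioning and selection in distributed data centers, *Proceedings of IEEE ICC'2015*.

[2] L. Rao, X. Liu, L. Xie and W. Liu, Minimizing electricity cost: optimization of distributed Internet data centers in a multi-electricity-market environment, *Proceedings of IEEE Infocom'2010*.

[3] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica*, Vol. 2, 1982, pp. 385–393.

[4] J. Chuzhoy and J. Naor, Covering problems with hard capacities, *SIAM J. Comput.*, Vol. 36, No. 2, 2006, pp. 498–515.

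[5] D. S. Hochbaum and D. B. Shmoys, A unified approach to approximation algorithms for bottleneck problems, *J. ACM*, Vol. 33, No. 3, 1986, pp. 533–550.

[6] M. Cygan, M. Hajiaghayi and S. Khuller, LP rounding for $k$-centers with non-uniform hard capacities, *Proceedings of IEEE FOCS'2012*, pp. 273–282.

[7] H.-C. An, A. Bhaskara and O. Svensson, Centrality of trees for capacitated $k$-center, arXiv:1304.2983, 2013.

[8] M. Cygan and T. Kociumaka, Constant factor approximation for capacitated $k$-center with outliers, arXiv:1401.2874, 2014.

[9] S. Bandyapadhyay, S. Bhowmick, T. Inamdar and K. Varadarajan, Capacitated covering problems in geometric spaces, arXiv:1707.05170, 2017.

[10] S. Bandyapadhyay, Improved bounds for metric capacitated covering problems, arXiv:2006.12454, 2020.

[11] M. Mahdian and M. Pál, Universal facility location, *Proceedings of ESA'2003*.

[12] H.-C. An, M. Singh and O. Svensson, LP-based algorithms for capacitated facility location, *SIAM J. Comput.*, Vol. 46, No. 1, 2017, pp. 272–306.

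[13] T. Fujito, On approximation of the submodular set cover problem, *Operations Research Letters*, Vol. 25, No. 4, 1999, pp. 169–174.

[14] T. Carnes and D. B. Shmoys, Primal-dual schema for capacitated covering problems, *Proceedings of IPCO'2008*.

[15] K. Jain and V. V. Vazirani, Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation, *J. ACM*, Vol. 48, No. 2, 2001, pp. 274–296.

[16] M. Charikar, S. Khuller, D. M. Mount and G. Narasimhan, Algorithms for facility location problems with outliers, *Proceedings of ACM-SIAM SODA'2001*, pp. 642–651.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979.

[18] I. Dinur and D. Steurer, Analytical approach to parallel repetition, *Proceedings of ACM STOC'2014*, pp. 624–633.
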